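# POLLUX: THE EFFECTIVE SAMPLE SIZE OF A HIDDEN CAUSAL REGIME IN GAUSSIAN LINEAR AND FOURIER MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multivariate time series can alternate between hidden regimes with different causal graphs, and the regimes of greatest interest are often rare and brief. We determine, up to logarithmic factors, how much data such a regime needs. Its effective sample size is $V_u=\sum_t\gamma_{t,u}^2$, the sum of its *squared* filtering responsibilities. We work in fixed dimension, with standard Gaussian noise and mechanisms made of linear and finitely many Fourier terms, whose nonzero coefficients are bounded above and below. We introduce POLLUX, which builds a confidence set for the mechanisms from one trajectory and is valid under every switching rule. Suppose that the trajectory stays in a box of logarithmic size, and that the rule reacts smoothly to recent data and is approximated by a given library of polynomial size. Then POLLUX recovers the graph of regime $u$ once $V_u$ is polylogarithmic, and its mechanism at rate $V_u^{-1/2}$ up to logarithms. No procedure with the same validity can certify the regime when $V_u\le1/2$, or improve this rate by more than logarithms. For independent episodes of logarithmic duration, with bounded or lag-free linear mechanisms, we find the exact threshold for graph recovery. With two regimes it is also the minimax threshold over fixed partitions. The graph can be recoverable even when no estimate of the regime's time indices does appreciably better than the empty set.

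## 1 INTRODUCTION

Multivariate time series (MTS) in medicine and climate science are often driven by several causal mechanisms that take turns. Regime-dependent causal discovery seeks one temporal graph per regime from a recording in which the regimes are not marked. CASTOR (Rahmani & Frossard, 2025a) does so for linear and nonlinear models with lagged and instantaneous links, by alternating between assigning time indices to regimes and fitting graphs.

The guarantee for CASTOR assumes that every regime has enough data, and its algorithm deletes a regime whose total responsibility $\sum_t\gamma_{t,u}$ is too small. Later identifiability theorems take the law of the process as given (Balsells-Rodas et al., 2026; Hulsman et al., 2026). None of these results says how much data is enough. Yet the motivating example, an epileptic seizure, may occupy a tiny fraction of a recording. Counting samples cannot answer the question. The same number of samples may be ample in a few long episodes and useless when scattered, and one regime may be masked by the others.

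We show that one quantity accounts for frequency, duration, contrast and masking together. It is obtained by squaring the responsibilities before summing them. Our contributions, all for the model class of Section 2, are the following.

- We introduce POLLUX, a confidence procedure that never estimates the partition. It controls false graphs under arbitrary switching, with no assumption of minimum duration, stationarity or stability.
- For regular switching rules covered by a library, and trajectories that stay in a box, we bound its error on regime $u$ by $V_u^{-1/2}$ times factors that are logarithmic for logarithmic boxes and polynomial libraries (Theorem 1).
- We prove a matching lower bound at every individual model, against all procedures that are valid under arbitrary switching (Theorem 2).
- For bounded or lag-free linear mechanisms, we compute the exact trade-off between the frequency and duration of independent episodes (Theorem 3). For two regimes we extend it to fixed unknown partitions, the setting of CASTOR (Corollary 3.1).

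## 2 FRAMEWORK

We observe $X_1,\dots,X_T\in\mathbb R^d$, with $T\ge2$. Fix a maximum lag $L\ge1$ and put $Y_t=(X_{t-1},\dots,X_{t-L})$ and $W_t=(X_t,Y_t)\in\mathbb R^p$, where $p=d(L+1)$. The initial values $X_{1-L},\dots,X_0$ are known constants. We write $w=(x,y)$ for a point of $\mathbb R^p$.

**Definition 1** *(Mechanism). Fix $0<\beta\le M$ and a finite set $\Omega\subset\mathbb R^p\setminus\{0\}$ of frequencies, distinct up to sign. A mechanism is a map $g:\mathbb R^p\to\mathbb R^d$ whose components are linear combinations of*
$$1,\qquad w_1,\dots,w_p,\qquad \cos\langle\omega,w\rangle,\ \sin\langle\omega,w\rangle\quad(\omega\in\Omega),$$
*with each coefficient either zero or of modulus in $[\beta,M]$. Its graph $\mathcal G(g)$ has an edge from the $j$th coordinate of $W_t$ to $X^i_t$ when $g_i$ depends on $w_j$. The instantaneous part of this graph must be acyclic.*

With $\Omega=\emptyset$ this includes the linear model of CASTOR. Trigonometric expansions are the alternative to neural networks in nonlinear NOTEARS (Zheng et al., 2020). We measure distances by the Euclidean norm of the coefficients. The set $\mathcal F$ of mechanisms is compact. The positions of the nonzero coefficients determine the graph, so mechanisms with different graphs are at least $\beta$ apart.

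**Definition 2** *(MTS with multiple regimes). Fix an upper bound $\bar K$ on the number of regimes. A list is a nonempty set of at most $\bar K$ mechanisms with pairwise different graphs. A model consists of a list $\Theta^*=\{g^1,\dots,g^K\}$ and a switching rule $\rho$. At time $t$, a label $z_t$ is drawn from $\rho_t(\cdot\mid z_{<t},X_{<t})$, and then*
$$X_t=g^{z_t}(X_t,Y_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I),\tag{1}$$
*with $\epsilon_t$ independent of $(z_{\le t},X_{<t})$. We put $\mathcal G^u=\mathcal G(g^u)$ and $\mathcal E_u=\{t:z_t=u\}$.*

Different regimes may have conflicting causal orders. By acyclicity, the transition density of $g$ is
$$f_g(x\mid y)=(2\pi)^{-d/2}\exp\big(-\tfrac12|x-g(x,y)|^2\big).$$
We abbreviate $f_{g^u}$ to $f^u$.

A rule is **exogenous** if it ignores the observations. Every fixed partition is such a rule. A rule is **regular** if moving the last $L$ observations by a distance $s$ changes each $\rho_t(v\mid\cdot)$ by a factor of at most $e^{Ms}$. In particular, exogenous rules are regular.

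**Definition 3** *(Effective sample size). Under the true model, let $\pi_{t,u}=P(z_t=u\mid X_{<t})$ and*
$$\gamma_{t,u}=P(z_t=u\mid X_{\le t})=\frac{\pi_{t,u}f^u(X_t\mid Y_t)}{\sum_v\pi_{t,v}f^v(X_t\mid Y_t)},\qquad V_u=\sum_{t=1}^T\gamma_{t,u}^2.\tag{2}$$

The formula for $\gamma_{t,u}$ is the E-step of CASTOR, evaluated at the truth. If the data reveal the labels, $V_u=|\mathcal E_u|$. If labels are identically distributed and the data say little about them, $V_u$ is about $(E|\mathcal E_u|)^2/T$.

**Conventions.** Fix an integer $R\ge\max(2,\sqrt{\log T})$. The **box** is $[-R,R)^d$, and $\mathcal B$ is the event that $X_{1-L},\dots,X_T$ all lie in it. If the linear parts of the regimes, solved for $X_t$, contract the lag vector in a common norm, Gaussian tail bounds give $P(\mathcal B)\to1$ for $R=\lceil\log T\rceil$. **Cells** are the half-open cubes of the grid of mesh $1/R$, and $[w]$ is the cell containing $w$. Positive constants $c,C$ depend only on $(d,L,\Omega,\beta,M,\bar K)$ and may change between lines. Since $R\ge2$, a factor $R^C$ absorbs constants.

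## 3 POLLUX: REFUTING LISTS OF MECHANISMS

POLLUX discards a list when a statistic that is centred under all its mechanisms comes out too large. Section 3.1 builds such statistics, and Section 3.2 concentrates them on informative times.

### 3.1 ANNIHILATION STEP

Let $\mathcal R_k$ be the span of products of at most $k$ of the functions in Definition 1. This space is finite-dimensional and closed under translation and differentiation. Put $n=2\bar K$, and let $k$ be the constant of Lemma 2 in Appendix A. We use operators
$$D=\sum_{|\alpha|\le n}c_\alpha(w)\,\partial_x^\alpha,\qquad c_\alpha\in\mathcal R_k,$$
with formal adjoint $D^*\varphi=\sum_\alpha(-\partial_x)^\alpha(c_\alpha\varphi)$. Operators and elements of $\mathcal R_k$ carry the $\ell^1$ norm of their coordinates in fixed bases. For $r\in\mathcal R_k$, define
$$\psi_{D,r}=D^*(b\,r),\qquad b(x)=\prod_{i=1}^d\sin^{2n}(\pi Rx_i).$$
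The function $b$ vanishes to order $2n$ on the faces of every cell $I\subset\mathbb R^d$. Integration by parts therefore gives, for every $y$,
$$\int_I\psi_{D,r}\,f_g\,dx=\int_I b\,r\,Df_g\,dx.\tag{3}$$
If $Df_g=0$, then $\psi_{D,r}(W_t)$ is centred under mechanism $g$, *even given the cell of $X_t$*. This allows weights that look at the current observation.

### 3.2 WEIGHTING STEP

A **library** $\mathcal L$ is a finite set of switching rules on at most $\bar K$ labels, including the rule with one label. A rule $\rho$ is **covered** if some $\rho'\in\mathcal L$ satisfies $e^{-1/T}\rho'_t\le\rho_t\le e^{1/T}\rho'_t$ for all $t$ and all histories in the box. Discretizing parameters gives a library of size $(TR)^C$ that covers each of the following:

- Markov chains whose nonzero initial and transition probabilities exceed $e^{-T}$;
- independent labels with the softmax weights of CASTOR, with parameters bounded by $T$;
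- the episode rules of Section 5.

Choose a $(TR^2)^{-1}$-net of $\mathcal F$ with at most $(TR)^C$ elements. Each library rule, assignment of net mechanisms to its labels, and label defines a weight sequence $a=(a_t)$, as follows. If $t>L$ and $X_{t-2L},\dots,X_t$ lie in the box, $a_t$ is that model's responsibility (2), computed with $W_t$ replaced by the lowest corner of $[W_t]$. Otherwise $a_t=0$. Let $\mathcal A$ be the set of these sequences. For $\delta\in(0,1)$, put
$$\ell=\log\frac{|\mathcal A|T}{\delta}\le\log|\mathcal L|+C\log\frac{TR}{\delta},\qquad \tau(a)=R^{C_0}\Big(\ell\big(1+\textstyle\sum_ta_t^2\big)\Big)^{1/2}.$$
The constant $C_0$ is fixed in Appendix B.1.

**Algorithm 1** POLLUX

1. Call a list $\Theta$ *refuted* if there are $a\in\mathcal A$ and $\|D\|,\|r\|\le1$ such that $Df_g=0$ for all $g\in\Theta$ and $\sum_ta_t\psi_{D,r}(W_t)>\tau(a)$.
2. Return the set $\mathcal C$ of unrefuted lists.
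3. Report the graphs that occur in every list of $\mathcal C$.

Since $\psi_{D,r}$ is bilinear, the data enter through $C|\mathcal A|$ sums. The condition $Df_g=0$ is a finite system of polynomial equations in the coefficients. Thus $\mathcal C$ is semialgebraic, and the events below are measurable. We make no claim of practical running time.

## 4 THEORETICAL GUARANTEES

Write $\operatorname{dist}(g,\Theta)=\min_{g'\in\Theta}\|g-g'\|$. For a weight sequence $a$, define
$$N_u(a)=\frac{\big(\sum_{t\in\mathcal E_u}a_t\big)^2}{1+\sum_ta_t^2}.$$

**Theorem 1** *For every model, the following hold together with probability at least $1-\delta$.*

*(a) $\Theta^*\in\mathcal C$.*

*(b) If the rule is regular, then $\operatorname{dist}(g^u,\Theta)\le R^C\sqrt{\ell/N_u(a)}$ for all $u$, $\Theta\in\mathcal C$ and $a\in\mathcal A$.*

*(c) If the rule is regular and covered, and $\mathcal B$ occurs, then for all $u$ and $\Theta\in\mathcal C$,*
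$$\operatorname{dist}(g^u,\Theta)\le R^C\sqrt{\ell/V_u}.\tag{4}$$

*Proof.* See Appendices A and B.

A distance below $\beta$ forces equal graphs, and $\mathcal A$ contains the sequence that equals one for all $t>L$ on $\mathcal B$. This gives the following.

**Corollary 1.1** *On the event of Theorem 1, every reported graph is a true one. If the rule is regular and $\mathcal B$ occurs, $\mathcal G^u$ is reported as soon as*

- *$|\mathcal E_u|\ge R^C\sqrt{T\ell}$, or*
- *the rule is covered and $V_u\ge R^C\ell$.*

*If each regime meets one of these conditions, every smallest list in $\mathcal C$ has exactly $K$ elements and exactly the true graphs.*

The next theorem shows that $V_u$ also limits every competitor. The bound holds at each model separately and is expressed through the realized value of $V_u$.

**Theorem 2** *Let $\mathcal C'$ be any data-dependent set of lists that contains the true list with probability at least $1-\delta$ under every model. Fix any model and any regime $u$.*

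*(a) If $K\ge2$, then*
$$P\big(V_u\le\tfrac12,\ \ \Theta^*\setminus\{g^u\}\notin\mathcal C'\big)\le\sqrt{2\delta}.$$

*(b) Let $\Theta'$ be a list obtained by replacing $g^u$ with $g'\in\mathcal F$. Then*
$$P\big(\mathcal B,\ \ (1+V_u)\|g'-g^u\|^2\le cR^{-4},\ \ \Theta'\notin\mathcal C'\big)\le3\sqrt\delta.$$

*Validity under exogenous rules alone suffices for both parts if the true rule is exogenous with independent labels. It suffices for (a) if $K=2$, or if the true rule has independent episodes (Section 5).*

*Proof.* See Appendix C.

Take $R=\lceil\log T\rceil$, $\delta=1/T$ and a library of polynomial size. Under the hypotheses of Theorem 1(c), the graph of regime $u$ is recovered when $V_u\ge(\log T)^C$, and the regime cannot be certified when $V_u\le1/2$. Its mechanism is determined to accuracy $V_u^{-1/2}$ and no better, up to powers of $\log T$. POLLUX needs neither $V_u$ nor the index of the library rule that covers the truth.

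The exponent in the condition $|\mathcal E_u|\gtrsim\sqrt T$ cannot be lowered. Take two bounded mechanisms and independent labels with $P(z_t=u)=q\le1/2$. Then $EV_u\le CTq^2$, which tends to zero when $Tq=o(\sqrt T)$. Rarer regimes can nevertheless be learned if they persist, as we now quantify.

## 5 RARE AND BRIEF REGIMES

A rule has **independent episodes** if time is cut into blocks of length $\zeta$ and each block independently receives label $v$ with probability $q_v$. The first and last blocks may be shorter. We fix the mechanisms and let $T\to\infty$, with
$$\zeta=\lceil\kappa\log T\rceil,\qquad q_v=T^{\nu_v-1+o(1)},\qquad \kappa>0,\quad 0<\nu_v\le1.$$
Regime $v$ then occupies about $T^{\nu_v}$ time steps. We assume one of two cases.

- **(A)** The mechanisms have no linear terms, so they are bounded. Lagged and instantaneous links are both allowed.
- **(B)** The mechanisms are linear and lag-free: $g^v(x,y)=B_vx$.

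For $\lambda$ in the probability simplex of $\mathbb R^K$, let
$$H_m(\lambda,y)=\int\prod_{t=1}^m\frac{f^u(x_t\mid y_t)^2}{\prod_vf^v(x_t\mid y_t)^{\lambda_v}}\,dx_1\cdots dx_m,\qquad \Xi_u(\lambda)=\lim_{m\to\infty}\frac{\log H_m(\lambda,y)}m,$$
where $y_1=y$. Appendix D shows that the limit exists and does not depend on $y$. In case (B), with $S_v=(I-B_v)^\top(I-B_v)$,
$$\Xi_u(\lambda)=-\tfrac12\log\det\Big(2S_u-\sum_v\lambda_vS_v\Big)$$
if the matrix is positive definite, and $\Xi_u(\lambda)=+\infty$ otherwise. Define
$$e_u=\min_\lambda\Big\{2\nu_u-\sum_v\lambda_v\nu_v+\kappa\,\Xi_u(\lambda)\Big\}.\tag{5}$$
We run POLLUX with $R=\lceil\log T\rceil$ and $\delta=1/T$. Its library, of polynomial size, covers all block lengths, offsets and frequencies $q_v\ge T^{-2}$. Thus it knows none of these parameters.

**Theorem 3** *Assume independent episodes as above, and case (A) or (B).*

*(a) If $e_u>0$, then with probability tending to one $V_u=T^{e_u+o(1)}$, POLLUX reports $\mathcal G^u$, and every list in $\mathcal C$ has a member within $T^{-e_u/2+o(1)}$ of $g^u$.*

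*(b) Suppose $e_u<0$. A procedure that reports a false graph with probability at most $\eta$ on all models with independent episodes reports $\mathcal G^u$ with probability at most $\sqrt{2\eta}+o(1)$.*

*(c) If $e_u<\nu_u$, every estimate $\hat{\mathcal E}$ of $\mathcal E_u$, even one that knows the model, satisfies $E|\hat{\mathcal E}\,\triangle\,\mathcal E_u|\ge(1-o(1))E|\mathcal E_u|$.*

*Proof.* See Appendices D.1 and D.2.

When $0<e_u<\nu_u$, the graph is recovered exactly although the partition cannot be. For two regimes, the same threshold governs fixed partitions.

**Corollary 3.1** *Assume case (A) or (B), with a rare regime $u$ and a background regime $v$. Let $e_u$ be given by (5) with $\nu_u=\nu<1$ and $\nu_v=1$. Let $\mathcal P_T$ consist of all fixed partitions in which every run lasts at least $\zeta$ steps and $u$ has at least $T^\nu$ runs.*

*(a) If $e_u>0$, POLLUX reports $\mathcal G^u$ and no false graph with probability tending to one, uniformly over $\mathcal P_T$.*

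*(b) If $e_u<0$, no procedure does so while also reporting no false graph, with probability tending to one, on the background alone.*

*Proof.* See Appendix D.3.

**Example.** Let $d=2$. The background has no edges, and the rare regime has $X_t^2=\frac12X_t^1+\epsilon_t^2$. Take $\nu=2/5$, well below the square-root level. With $s$ the weight that $\lambda$ gives to the background,
$$e_u=\min_{0\le s\le1}\Big\{\frac25-\frac{3s}5-\frac\kappa2\log\Big(1-\frac{s(1+s)}4\Big)\Big\}.$$
The function in braces is convex. Checking its derivative at the endpoints shows that $e_u>0$ exactly when $\kappa>0.4/\log2\approx0.577$, and that $e_u<\nu$ exactly when $\kappa<4.8$. The directed edge can therefore be learned from episodes eight times shorter than those needed to locate the regime.

## 6 RELATED WORKS

**Causal structure learning with regimes.** Saggioro et al. (2020) and Rahmani & Frossard (2025a,b) estimate a partition together with its graphs. Balsells-Rodas et al. (2026) prove identifiability of multi-lag switching models, and Hulsman et al. (2026) allow instantaneous effects and exponential-family noise. These identifiability results cover other, in several respects broader, mechanism classes, but do not say how much data a regime needs. When the modes are observed, finite-sample bounds are known for switched linear systems (Shi et al., 2022) and nonlinear ones (Wang & Tyagi, 2026). In the latter work, the effective sample size is the expected number of visits. Kaddouri & Ndaoud (2026) obtain sharp label-recovery thresholds in a two-state Gaussian hidden Markov model. We know of no earlier two-sided characterization for the graph of a hidden regime.

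**Rare signals.** Theorem 3 extends the sparse-mixture detection boundaries of Ingster (1997), Donoho & Jin (2004) and Cai & Wu (2014) to graph recovery with dependent data and several unknown components. Cai et al. (2007) showed that the proportion of a sparse normal component is estimable wherever it is detectable. Square-summability criteria for hidden renewals appear in Harris & Keane (1997) and Levin et al. (2001). Theorem 2 is in the tradition of predictable criteria for absolute continuity (Kabanov et al., 1977).

**Tools.** Equation (3) is an identity of the type used by Stein (1981). Annihilating all components at once is the idea behind moment methods for mixtures (Lindsay, 1989) and algebraic identification of hybrid systems (Vidal et al., 2003). Lemma 1 is the equal-variance argument of Peters & Bühlmann (2014) and Gao et al. (2020). Our main technical step is an annihilator that works cell by cell, with a signal that stays large when the annihilated mechanisms nearly coincide.

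## 7 CONCLUSION

For the models studied here, the information about a hidden regime is measured by its squared responsibilities, and its graph can be learned without its time indices. Three limitations remain. The upper and lower bounds differ by powers of $\log T$ whose exponents depend on the model class and are not optimized. Neural mechanisms and unknown noise laws are not covered. Finally, the general lower bound compares with rules that react to the data. Outside the cases listed in Theorem 2, a procedure that assumes exogenous switching might do better, for instance by looking back from the onset of an easily detected regime.

## A ANNIHILATING OPERATORS

Throughout, $\partial_i=\partial/\partial x_i$. Note that $\log f_g\in\mathcal R_2$.

**Lemma 1** *If $g\ne g'$, then $Q=\log(f_g/f_{g'})$ is not a function of $y$ alone. If $g$ and $g'$ have the same graph, then $\max_i\|\partial_iQ\|\ge c\|g-g'\|$.*

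*Proof.* If $Q$ depends only on $y$, normalization gives $f_g=f_{g'}$. Fix $y$, draw $X$ from this density, and number the coordinates in a causal order of $g$. Both $\epsilon=X-g(X,y)$ and $\epsilon'=X-g'(X,y)$ are standard Gaussian vectors. Suppose inductively that $g_j(\cdot,y)=g'_j(\cdot,y)$ for $j<i$. Then $X^{<i}$ is a function of $\epsilon'^{<i}$. By acyclicity, $g'_i(X,y)$ is a function of $(\epsilon'^j)_{j\ne i}$. Hence $\epsilon'^i$ is independent of this pair, and
$$1=\operatorname{Var}(X^i\mid X^{<i})=1+\operatorname{Var}\big(g'_i(X,y)\mid X^{<i}\big).$$
So $g'_i(X,y)=E[X^i\mid X^{<i}]=g_i(X,y)$ almost surely, and everywhere by continuity. Induction gives $g=g'$, proving the first claim.

For the second, write $Q=\langle x-\bar g,\Delta\rangle$ with $\bar g=(g+g')/2$ and $\Delta=g-g'$. Fix a causal order, and consider all combinations of the functions in Definition 1 that respect it. On this vector space the linear map $\Delta\mapsto\nabla_x\langle x-\bar g,\Delta\rangle$ is injective. Indeed, if $i$ is the last index with $\Delta_i\ne0$, the $i$th derivative equals $\Delta_i$. The map depends continuously on $\bar g$, which ranges over a compact set, and there are finitely many orders. This gives the uniform bound. ∎

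**Lemma 2** *There is a constant $k$ with the following property. Let $g,g_{(1)},\dots,g_{(m)}\in\mathcal F$ with $1\le m\le n$, and suppose that $\mathcal G(g_{(j)})\ne\mathcal G(g)$ for $j\ge2$. Then there is an operator $D$ as in Section 3.1, with $\|D\|\le1$, such that*
$$Df_{g_{(j)}}=0\quad(1\le j\le m),\qquad Df_g=Uf_g,\qquad U\in\mathcal R_k,\qquad c\|g-g_{(1)}\|\le\|U\|\le C.$$

*Proof.* **A nonvanishing claim.** Let $g,g'$ have different graphs, and put $Q=\log(f_g/f_{g'})$. For $P,U\in\mathcal R_h$ define
$$F_i=P\,\partial_iU-U\,\partial_iP+PU\,\partial_iQ.$$
We claim that, for some $c_h>0$,
$$\max_i\|F_i\|\ge c_h\|P\|\|U\|.\tag{6}$$
Pairs of mechanisms with different graphs form a compact set, and so do the unit spheres of $\mathcal R_h$. It therefore suffices to show that some $F_i$ is nonzero whenever $P$ and $U$ are nonzero.

By Lemma 1 and analyticity, there are an index $i$ and a real point where $PU\partial_iQ\ne0$. Suppose $F_i\equiv0$, and restrict all functions to the line through this point in direction $x_i$. Since $\partial_i(Ue^Q/P)=e^QF_i/P^2$, we have $Ue^Q=AP$ near the point, for a constant $A\ne0$. The identity extends to the complex line.

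There $U$ and $P$ are entire of order at most one, so their entire quotient $e^Q=AP/U$ also has order at most one. Hadamard's theorem shows that $Q$ is affine on the line. Its slope is real and nonzero. As $U$ grows at most polynomially on the real line, $P=Ue^Q/A$ tends to zero in one real direction. But $P(s)=\sum_js^jp_j(s)$ for trigonometric sums $p_j$. The leading one is a nonzero almost periodic function and does not tend to zero. This contradiction proves (6).

**Construction.** Start with $D_0=\mathrm{id}$ and $U_0=1$. Suppose that $D_{j-1}$ annihilates the first $j-1$ densities and that $D_{j-1}f_g=U_{j-1}f_g$. Write $D_{j-1}f_{g_{(j)}}=\tilde Pf_{g_{(j)}}$. If $\tilde P=0$, keep the operator unchanged. Otherwise put $P=\tilde P/\|\tilde P\|$ and
$$D_j=\big(P\partial_i-\partial_iP-P\,\partial_i\log f_{g_{(j)}}\big)\circ D_{j-1}.$$
The new factor annihilates $Pf_{g_{(j)}}$, so $D_j$ annihilates the first $j$ densities. Also $D_jf_g=U_jf_g$, where $U_j$ is the function $F_i$ formed from $P$, $U_{j-1}$ and $g'=g_{(j)}$.

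Choose $i$ to maximize $\|U_j\|$. At the first step $P$ is constant, and Lemma 1 or (6) gives $\|U_1\|\ge c\|g-g_{(1)}\|$. At later steps (6) gives $\|U_j\|\ge c\|U_{j-1}\|$. The normalization of $P$ keeps this constant uniform when annihilated mechanisms are close to one another. After at most $n$ steps, all degrees and coefficients are bounded by constants. Dividing by a constant completes the proof. ∎

**Lemma 3** *For $r\in\mathcal R_k$ and every cell of $[-R,R)^p$, the average of $br^2$ over the cell is at least $R^{-C}\|r\|^2$.*

*Proof.* Let $w_0$ be the lowest corner of the cell, and put $\tilde r=r(w_0+\cdot)$. Translation by $-w_0$ has norm at most $C(1+|w_0|)^k$ on $\mathcal R_k$. Hence $\|\tilde r\|\ge R^{-C}\|r\|$. The average equals
$$\int_{[0,1]^p}b_0(s)\,\tilde r(s/R)^2\,ds,\qquad b_0(s)=\prod_{i\le d}\sin^{2n}(\pi s_i).$$
Since $\mathcal R_k$ is a finite-dimensional space of analytic functions, for some $h$ the Taylor polynomial of degree $h$ at zero determines its elements. In $L^2(b_0)$, the Taylor part of $\tilde r(s/R)$ has norm at least $cR^{-h}\|\tilde r\|$, while the remainder has norm at most $CR^{-h-1}\|\tilde r\|$. This proves the claim for large $R$. For each of the finitely many remaining integers $R$, the integral is a positive definite form in $\tilde r$. ∎

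## B PROOF OF THEOREM 1

For $t>L$, define
$$\mathcal H_t^\circ=\sigma(X_{\le t-L-1},[W_t]),\qquad \mathcal H_t=\mathcal H^\circ_t\vee\sigma(z_{\le t}).$$
Every weight $a_t$ is $\mathcal H_t^\circ$-measurable. Conditional expectations are taken with fixed regular conditional distributions.

### B.1 CONCENTRATION

Let $\mathcal J_t$ be $\mathcal H_t$ for all $t$, or $\mathcal H_t^\circ$ for all $t$. Let $Z_t$ be a function of $X_{\le t}$ with $|Z_t|\le A$ whenever $a_t>0$. Then $Z_t$ is $\mathcal J_{t+L+1}$-measurable. Along each residue class modulo $L+1$, the variables $a_t(Z_t-E[Z_t\mid\mathcal J_t])$ are therefore martingale differences.

Let $S$ be their sum over one class. Hoeffding's lemma gives $E\exp(\theta S-\theta^2A^2\sum a_t^2/2)\le1$ for every real $\theta$. Optimizing $\theta$, for each integer $1\le m\le T+1$ and each $s>0$,
$$P\Big(|S|>A\sqrt{2sm},\ \sum_ta_t^2\le m\Big)\le2e^{-s}.$$

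Apply this to $Z_t=\gamma_{t,u}$, and to $Z_t=\psi_{D,r}(W_t)$ with $D$ and $r$ basis elements. In all cases $A\le R^C$. Take a union bound over these boundedly many choices, both choices of $\mathcal J_t$, the residue classes, $m$ and $a\in\mathcal A$. For a large enough constant $C_0$, with probability at least $1-\delta$,
$$\Big|\sum_ta_t\big(Z_t-E[Z_t\mid\mathcal J_t]\big)\Big|\le\tau(a)\tag{7}$$
holds for all of them. By bilinearity, (7) then holds simultaneously for every $\psi_{D,r}$ with $\|D\|,\|r\|\le1$. We work on this event.

### B.2 COVERAGE

Given $(X_{<t},z_{\le t},[X_t])$, the density of $X_t$ on its cell is proportional to $f^{z_t}(\cdot\mid Y_t)$. This conditioning is finer than $\mathcal H_t$. Writing $Df^v=U^vf^v$, Equation (3) and the tower property give
$$E[\psi_{D,r}(W_t)\mid\mathcal H_t]=E[(b\,r\,U^{z_t})(W_t)\mid\mathcal H_t].\tag{8}$$
If $D$ annihilates every true density, the right side vanishes. By (7), $\Theta^*$ is not refuted. This proves (a).

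### B.3 ACCURACY

**Lemma 4** *Suppose that the rule is regular, $t>L$, and $X_{t-2L},\dots,X_t$ lie in the box. Given $\mathcal H_t$, the density of $W_t$ is within a factor $C$ of the uniform density on its cell. Moreover, $\gamma_{t,u}$ changes by a factor of at most $C$ as $W_t$ moves in its cell with the earlier observations fixed.*

*Proof.* In the joint density of $(z_{\le t},X_{\le t})$, the factors that involve $W_t$ are
$$\prod_{s=t-L}^t\rho_s(z_s\mid z_{<s},X_{<s})\,f^{z_s}(X_s\mid Y_s).$$
On the box, $\log f^v$ has gradient at most $CR$. The cell has diameter $\sqrt p/R$, and each $\rho_s$ sees $W_t$ only through its last $L$ observations. So the product varies by a factor of at most $C$ over the cell. This proves the first claim. The second follows by summing over labels in the numerator and denominator of $\gamma_{t,u}$. ∎

Fix $u$ and $\Theta\in\mathcal C$, and assume $g^u\notin\Theta$, since otherwise there is nothing to prove. Apply Lemma 2 with $g=g^u$ to the mechanisms of $\Theta\cup(\Theta^*\setminus\{g^u\})$. Put first the member of $\Theta$ with graph $\mathcal G^u$ if there is one, and any member of $\Theta$ otherwise. All the others have graphs different from $\mathcal G^u$. We obtain $D$ and $U$ with $\|U\|\ge c\operatorname{dist}(g^u,\Theta)$.

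Let $r=U/\|U\|$ and $\psi=\psi_{D,r}$. Equation (8) and Lemmas 3 and 4 give, whenever $a_t>0$,
$$E[\psi(W_t)\mid\mathcal H_t]=\|U\|\,\mathbf 1\{z_t=u\}\,E[(br^2)(W_t)\mid\mathcal H_t]\ge R^{-C}\|U\|\,\mathbf 1\{z_t=u\}.\tag{9}$$
The operator $D$ annihilates the densities of $\Theta$, which is unrefuted. Hence $\sum_ta_t\psi(W_t)\le\tau(a)$. Combining this with (7) and (9),
$$R^{-C}\|U\|\sum_{t\in\mathcal E_u}a_t\le2\tau(a),$$
which is (b).

For (c), condition (9) on $\mathcal H_t^\circ$. This gives $E[\psi(W_t)\mid\mathcal H^\circ_t]\ge R^{-C}\|U\|E[\gamma_{t,u}\mid\mathcal H_t^\circ]$ whenever $a_t>0$. Apply (7) to both $\psi(W_t)$ and $\gamma_{t,u}$, and use $\|U\|\le C$, to get
$$\operatorname{dist}(g^u,\Theta)\sum_ta_t\gamma_{t,u}\le R^C\tau(a).\tag{10}$$

**Lemma 5** *For a model with a regular, covered rule, there is $a\in\mathcal A$ such that $c\gamma_{t,u}\le a_t\le C\gamma_{t,u}$ for all $t>L$ and every trajectory in $\mathcal B$.*

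*Proof.* Take a covering rule and the nearest net mechanisms. On the box, $|\log f_g-\log f_{g'}|\le CR^2\|g-g'\|$. So the two joint densities of $(z_{\le t},X_{\le t})$ agree within a factor $\exp(T\cdot C/T)$. Their responsibilities agree within a constant factor as well, in particular at the rounded trajectory. Lemma 4 removes the rounding. ∎

If $V_u\ge L+1$, this sequence satisfies $\sum_ta_t\gamma_{t,u}\ge cV_u$ and $1+\sum_ta_t^2\le CV_u$. Then (10) gives (4). If $V_u<L+1$, (4) holds because $\mathcal F$ is bounded. ∎

## C PROOF OF THEOREM 2

Let $P$ and $P'$ be two laws of the observations. Suppose that $Z\ge0$ has $E_PZ\le m$, and that $Z>0$ and $dP'/dP\ge1/(2Z)$ on an event $F$. By Cauchy–Schwarz, for every event $A$,
$$P(A\cap F)^2\le E_P[Z]\;E_P[Z^{-1}\mathbf 1_{A\cap F}]\le2m\,P'(A).\tag{11}$$
Write $\pi_t=\pi_{t,u}$ and $\gamma_t=\gamma_{t,u}$. These are functions of the observations, always computed under the original model $P$. They satisfy $E_P[\gamma_t\mid X_{<t}]=\pi_t$.

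**Part (a).** Let $P'$ have list $\Theta^*\setminus\{g^u\}$, and let it draw label $v$ with probability $\pi_{t,v}/(1-\pi_t)$. When $\pi_t=1$ it uses any remaining label. Put
$$Z=\prod_t(1-\pi_t)(1+\gamma_t).$$
Each factor has conditional mean $1-\pi_t^2$, so $E_PZ\le1$. On $F=\{V_u\le1/2\}$, every $\gamma_t$ and $\pi_t$ is below one, and
$$\frac{dP'}{dP}=\prod_t\frac{1-\gamma_t}{1-\pi_t}=\frac{\prod_t(1-\gamma_t^2)}{Z}\ge\frac{1-V_u}Z\ge\frac1{2Z}.$$
The event $A=\{\Theta^*\setminus\{g^u\}\notin\mathcal C'\}$ has $P'(A)\le\delta$, and (11) gives the claim.

**Part (b).** Put $\Delta=\|g'-g^u\|$. We may assume $\Delta^2\le cR^{-4}$, since the event is otherwise empty. Let $P'$ have list $\Theta'$ and draw label $v$ with probability $\pi_{t,v}$. The ratio of the two conditional densities of $X_t$ is $1+\eta_t$, where
$$\eta_t=\gamma_t\Big(\frac{f_{g'}}{f^u}(X_t\mid Y_t)-1\Big).$$

Solving (1) in causal order gives $|X_t|\le C(1+|Y_t|+|\epsilon_t|)$. Since $R^2\ge\log T$, there is a constant $C_1\ge\sqrt d$ such that $P'(|X_t|>C_1R\mid X_{<t})\le1/T$ whenever the last $L$ observations lie in the box. Let $O_t$ be the event that they do and that $|X_t|\le C_1R$. On $O_t$ we have $|\eta_t|\le CR^2\Delta\gamma_t\le1/2$, provided $c$ is small.

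Put $Z=\prod_t(1-\eta_t)\mathbf 1_{O_t}$. The conditional mean of each factor is
$$2P(O_t\mid X_{<t})-P'(O_t\mid X_{<t})\le1+1/T.$$
Thus $E_PZ\le e$. On $F=\mathcal B\cap\{(1+V_u)\Delta^2\le cR^{-4}\}$, all $O_t$ occur and $\sum_t\eta_t^2\le CR^4\Delta^2V_u\le1/2$. Hence
$$\frac{dP'}{dP}=\frac{\prod_t(1-\eta_t^2)}Z\ge\frac1{2Z}.$$
Apply (11) to $A=\{\Theta'\notin\mathcal C'\}$, and use $\sqrt{2e}<3$.

**Exogenous alternatives.** If the rule is exogenous with independent labels, the $\pi_{t,v}$ are deterministic and both alternatives are exogenous. If $K=2$, the alternative in (a) has a single regime.

For independent episodes with $q_u<1$, let $P'$ give the blocks independent labels with probabilities $q_v/(1-q_u)$, $v\ne u$. Let $\Gamma_j$ be the value of $\gamma_t$ at the end of block $j$. Its conditional mean given the earlier observations is $q_u$. The likelihood ratio is $\prod_j(1-\Gamma_j)/(1-q_u)$, and $\sum_j\Gamma_j^2\le V_u$. The proof of (a) now applies block by block. If $q_u=1$, then $V_u=T$ and there is nothing to prove. ∎

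## D PROOFS FOR RARE REGIMES

Constants in this appendix may depend on the fixed mechanisms, $\kappa$ and the $\nu_v$. In cases (A) and (B) we have $|X_t|\le C(1+|\epsilon_t|)$, so $P(\mathcal B)\to1$ uniformly over switching rules.

### D.1 THE CONTRIBUTION OF ONE BLOCK

Consider a full block with initial lag vector $y$. Let $P_v$ be its density under regime $v$, and $E_v$ the corresponding expectation. Put
$$\Gamma=\frac{q_uP_u}{\sum_vq_vP_v},\qquad J(y)=E[\Gamma^2\mid y]=q_uE_u\Gamma=\int\frac{(q_uP_u)^2}{\sum_vq_vP_v}.$$

**Lemma 6** *$J(y)=T^{e_u-1+o(1)}$, uniformly in $y$.*

*Proof.* **Step 1: growth of $H_m$.** In case (B), $H_m=e^{m\Xi_u}$ by Gaussian integration, using $\det S_v=1$. In case (A), we show that, uniformly in $m$, $\lambda$ and $y$,
$$|\log H_m(\lambda,y)-m\,\Xi_u(\lambda)|\le C.\tag{12}$$

Let $\phi$ be the standard Gaussian density. Each one-step factor of $H_m$ lies between $\phi(x)e^{-C(1+|x|)}$ and $\phi(x)e^{C(1+|x|)}$. Integrating the last step gives $cH_m\le H_{m+1}\le CH_m$. Integrating the first $L$ steps gives
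$$\int k_-H_m\le H_{m+L}(\lambda,y)\le\int k_+H_m,$$
where $k_\pm$ are fixed positive, continuous, integrable functions of the new lag vector.

Let $s_m=\sup_yH_m(\lambda,y)$. Then $\int k_+H_m\ge c_1s_m$ for a constant $c_1>0$. Choose a ball outside which $k_+$ has integral at most $c_1/2$. The ball contributes at least $c_1s_m/2$ to $\int k_+H_m$, and $k_-\ge ck_+$ on it. Therefore $\inf_yH_{m+L}\ge cs_m$, and so $\inf_yH_m\ge cs_m$.

The suprema are submultiplicative in $m$, and the infima are supermultiplicative. Hence $\Xi_u$ exists and $\inf_yH_m\le e^{m\Xi_u}\le s_m$. This proves (12). It also shows that $\Xi_u$ is continuous on the simplex, as a uniform limit of continuous functions.

**Step 2: upper bound.** For $\lambda$ in the simplex, $\sum_vq_vP_v\ge\prod_v(q_vP_v)^{\lambda_v}$. Thus
$$J(y)\le q_u^2\prod_vq_v^{-\lambda_v}H_\zeta(\lambda,y).$$
Taking the minimizer in (5) gives $J(y)\le T^{e_u-1+o(1)}$.

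**Step 3: a tilting bound.** Let $Z_1,Z_2,\dots\in\mathbb R^K$ be i.i.d., with moment generating function $\varphi$. Suppose that the set where $\varphi$ is finite is open and meets the simplex. Put $S=\sum_{j\le m}Z_j$. We claim that
$$E\exp\big(\min_vS_v\big)\ge e^{-o(m)}\big(\min_\lambda\varphi(\lambda)\big)^m.\tag{13}$$
By lower semicontinuity, the minimum over the simplex is attained at some $\lambda^*$. Tilt the law of each $Z_j$ by $e^{\langle\lambda^*,Z_j\rangle}$. By first-order optimality, every coordinate of the tilted mean $\bar z=\nabla\log\varphi(\lambda^*)$ is at least $\langle\lambda^*,\bar z\rangle$. By the law of large numbers, $\min_vS_v\ge\langle\lambda^*,S\rangle-o(m)$ with tilted probability tending to one. Undoing the tilt gives (13).

**Step 4: lower bound.** Put $\mu_v=(\nu_u-\nu_v)/\kappa$. Since $\Gamma\ge K^{-1}\min_vq_uP_u/(q_vP_v)$,
$$J(y)\ge q_ue^{-o(\zeta)}\,E_u\exp\min_v\sum_{t=1}^\zeta\Big(\mu_v+\log\frac{f^u}{f^v}(X_t\mid Y_t)\Big).\tag{14}$$
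In case (B) the summands are i.i.d., and their moment generating function has an open domain. So (13) bounds the expectation below by
$$\exp\Big(\zeta\min_\lambda\{\langle\lambda,\mu\rangle+\Xi_u(\lambda)\}-o(\zeta)\Big).\tag{15}$$

In case (A), fix $h$ and cut the block into groups of $L+h$ steps. Restrict the first $L$ observations of each group, and any leftover observations, to $[0,1]^d$. At these steps all transition densities lie in $[e^{-C},e^C]$, whatever the past. At a cost of $e^{-C}$ per restricted step, we may therefore replace their densities by the uniform one and drop their log-ratios.

The groups then become i.i.d. Each starts its $h$ free steps from a uniform lag vector in $[0,1]^{dL}$. The sum over a group has a moment generating function that is finite everywhere. By (12), on the simplex it is at least
$$\exp\big((L+h)(\langle\lambda,\mu\rangle+\Xi_u(\lambda))-C\big).$$
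Now (13) gives (15), uniformly in $y$, with an additional loss of $C\zeta/h$ in the exponent. Since $h$ is arbitrary, (15) holds in this case too. Substituting it into (14) gives $J(y)\ge T^{e_u-1-o(1)}$. ∎

### D.2 PROOF OF THEOREM 3

Let $J^-$ and $J^+$ be the infimum and supremum of $J$. Within a block, $\gamma_{t,u}$ is a martingale ending at $\Gamma$. Hence $E\gamma_{t,u}^2\le J^+$, also in shortened blocks, and
$$EV_u\le TJ^+=T^{e_u+o(1)}.\tag{16}$$

**(a)** We use a standard bound. If $m$ adapted variables in $[0,1]$ have conditional means at least $\theta$, then their sum exceeds $m\theta/4$ with probability at least $1-e^{-m\theta/4}$. This follows from $e^{-s}\le1-s/2$ on $[0,1]$ and Markov's inequality. Applied to the variables $\Gamma_j^2$ of the full blocks, it gives $V_u\ge T^{e_u-o(1)}$ with probability tending to one. The matching upper bound follows from (16). The rule is regular and covered, and $R^C\ell=T^{o(1)}$. Theorem 1(c) completes the proof.

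**(b)** By (16), $P(V_u>1/2)\to0$. Apply (11) with the block alternative of Appendix C, which has independent episodes and lacks $\mathcal G^u$. Take $A$ to be the event that $\mathcal G^u$ is reported.

**(c)** Given all the observations, the block labels are independent with posterior probabilities $\Gamma_j$. The smallest conditional probability of error at a time in block $j$ is $\min(\Gamma_j,1-\Gamma_j)\ge\Gamma_j-\Gamma_j^2$. Summing over time,
$$E|\hat{\mathcal E}\,\triangle\,\mathcal E_u|\ge Tq_u-TJ^+.$$
Here $Tq_u=E|\mathcal E_u|=T^{\nu_u+o(1)}$, while $TJ^+=T^{e_u+o(1)}$ is of smaller order. ∎

### D.3 PROOF OF COROLLARY 3.1

**(a)** Fix a partition in $\mathcal P_T$, with $n_0\ge T^\nu$ runs of $u$. Each run contains a full block for at least one of the $\zeta$ possible offsets. So for some offset, at least $n_0/\zeta$ full blocks lie inside $\mathcal E_u$.

Let $\tilde\gamma_t$ be the responsibility of $u$ computed from the true mechanisms and the independent-episode rule with this offset and $q=q_u=T^{\nu-1}$. Put
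$$m=n_0T^{e_u-\nu}\ge T^{e_u},\qquad S=\sum_{t\in\mathcal E_u}\tilde\gamma_t.$$
At the end of a block inside $\mathcal E_u$, $\tilde\gamma_t$ has conditional mean at least $J^-/q=T^{e_u-\nu+o(1)}$. The bound used in D.2(a) gives $S\ge mT^{-o(1)}$ with probability tending to one.

Now consider $t\notin\mathcal E_u$ outside the first block. Runs last at least $\zeta$ steps, so there are two possibilities for the labels from the start of its block up to $t$.

- They are all background. Then $E\tilde\gamma_t^2\le J^+/(1-q)$, because the background has weight $1-q$ in the reference mixture.
- They consist of $u$ followed by background. This happens in at most $n_0$ blocks. Within a block, $\tilde\gamma$ is a concave function of the likelihood ratio of $u$ to $v$, and a convex function of its reciprocal. It is therefore a supermartingale under $v$ and a submartingale under $u$. Hence $E\tilde\gamma_t^2\le E\tilde\gamma_t\le\sup_yE_u\Gamma=J^+/q$.

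It follows that
$$E\sum_{t\notin\mathcal E_u}\tilde\gamma_t^2\le\zeta+\frac{TJ^+}{1-q}+\frac{\zeta n_0J^+}q\le mT^{o(1)}.$$
Also $\sum_{t\in\mathcal E_u}\tilde\gamma_t^2\le S$. So, with probability tending to one, $1+\sum_t\tilde\gamma_t^2\le ST^{o(1)}$.

Lemma 5 is a statement about every trajectory in $\mathcal B$, so it applies to the reference model and yields $a\in\mathcal A$ comparable to $\tilde\gamma$. For this sequence, $N_u(a)\ge ST^{-o(1)}\ge T^{e_u-o(1)}$. All bounds are uniform over $\mathcal P_T$, and Theorem 1(a,b) gives the claim.

**(b)** Draw independent episodes with $q_u=2\zeta T^{\nu-1}$, starting with a full block. About $2T^\nu$ blocks receive label $u$, and almost all of them are isolated. With probability tending to one the last two blocks are background, and the partition belongs to $\mathcal P_T$. By (16), $V_u\to0$ in probability.

The alternative in Appendix C is now the background alone. By (11), a procedure that reports $\mathcal G^u$ with vanishing probability on the background also does so under this random partition. It therefore fails on some sequence of members of $\mathcal P_T$. ∎
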